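\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Byzantine Fault Tolerant Distributed Linear Regression\\ Without a Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed linear regression with a server and $n$ agents, at most $f$ of which are Byzantine faulty. Gupta and Vaidya showed that the unknown parameter in $\R^d$ can be recovered efficiently if $f/n$ is less than roughly the reciprocal of a condition number of the honest data. We remove this dependence on conditioning. Our guarantees use the \emph{strength} $\sigma$ of the honest data, which is defined by ranks alone. Each condition of Gupta and Vaidya implies $f<\sigma$, and $\sigma$ can be a constant fraction of $n$ when their conditions allow no fault at all. We give three deterministic algorithms that ask the agents only for gradients. The first converges linearly whenever $f<\sigma$, which is the best possible threshold in terms of $\sigma$ alone. The second solves every $2f$-redundant instance exactly in $(nd)^{O(1+f/\sigma)}$ operations, and so is polynomial for $f=O(\sigma)$. The third handles general convex costs and any $f<n/2$. Its complexity is quasi-polynomial if the condition of Gupta and Vaidya holds up to a constant factor in \emph{some} coordinate system, which the server need not know.
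\end{abstract}

\section{Introduction}

We consider a server and $n$ agents. Agent $i$ holds data points $X_i\in\R^{n_i\times d}$ and responses $Y_i\in\R^{n_i}$. The data of each honest agent satisfy $Y_i=X_iw^*$, and the server must find $w^*$ by requesting gradients of the agents' squared-error costs. An unknown set of at most $f$ agents is Byzantine faulty and may answer arbitrarily. The data are not assumed to come from any distribution.

Gupta and Vaidya~\cite{GV19} solve this problem, and a version with general convex costs, by gradient descent that discards the $f$ longest gradients in each iteration. Their main results (Theorems 1 and 2 of~\cite{GV19}) give convergence if
\begin{equation}\label{eq:old}
\frac fn<\frac1{1+2\mu/\lambda}\qquad\text{or}\qquad \frac fn<\frac1{2+\mu/\gamma}.
\end{equation}
Here $\mu$ is a Lipschitz constant of every honest gradient, and $\lambda$ and $\gamma$ are strong convexity constants for averages of $n-f$ and $n-2f$ honest costs, respectively.

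Without faults, poor conditioning only slows gradient descent. In~\eqref{eq:old} it decides whether there is any guarantee. Changing the unit of one feature, or multiplying one agent's equations by a large number, can reduce the number of tolerated faults to zero, although neither operation changes what the agents know about $w^*$. Exhaustive search over the faulty set~\cite{GV20} has no such weakness, but it examines $\binom nf$ sets. Preconditioning is the usual remedy, but here the preconditioner would have to be computed from reports that the adversary partly controls.

We show that the server can obtain the fault tolerance of the best preconditioner without being given it.

\section{Summary of Contributions}

Let $\cH$ be the set of honest agents. The \emph{strength} of their data is
\begin{equation}\label{eq:sigma}
\sigma=\min_{U\ne\{0\}}\ \frac{\sum_{i\in\cH}\dim (X_iU)}{\dim U},
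\end{equation}
where $U$ ranges over the linear subspaces of $\R^d$. We always have $\sigma\ge (n-f)\lambda/\mu$, and the ratio of the two sides is unbounded. Our results are as follows.
\begin{enumerate}
\item If $f<\sigma$, a matrix iteration with no tuning parameters converges linearly to $w^*$ (Theorem~\ref{thm:one}). It needs $d+1$ gradients from each agent and allows arbitrary finite delays. A variant tolerates the same number of faults under bounded noise (Theorem~\ref{thm:noise}).
\item Under $2f$-redundancy alone, $w^*$ can be computed exactly from the same gradients in $(nd)^{O(1+f/\sigma)}$ operations (Theorem~\ref{thm:two}). The algorithm checks a list of candidates, and the exponent of the list size is optimal up to a constant factor (Claim~\ref{clm:list}).
\item For convex costs, the second condition in~\eqref{eq:old} reads $f<m$, where $m=(n-2f)\gamma/\mu$. We give an algorithm for every $f<n/2$ whose complexity is $n^{O((1+f/m)\log 2d)}$, up to logarithmic factors in the accuracy. Here $m$ may be measured in the most favorable Euclidean norm and with the most favorable weights on the costs, both unknown to the server (Theorem~\ref{thm:three}).
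\end{enumerate}
The gain in tolerance is paid for in computation. The filters of~\cite{GV19} cost $O(n(d+\log n))$ per iteration. Our first algorithm costs $O(nd^3)$ per iteration, and the server learns the matrices $X_i^TX_i$. The other two have large constants in their exponents and are meant as complexity results.

\section{Related Work}

The relevant work falls into three groups.

\subsection{Byzantine fault tolerant distributed optimization}
Gupta and Vaidya~\cite{GV20} showed that $2f$-redundancy is necessary and sufficient for exact fault tolerance, with sufficiency proved by exhaustive search. Liu, Gupta and Vaidya~\cite{LGV} treat approximate fault tolerance. Allouah et al.~\cite{AGGPR} establish the breakdown point $1/(2+B^2)$ under $(G,B)$-gradient dissimilarity. In the present setting their Proposition~1 gives $B^2=2\mu/\lambda-1$, which leads back to the first bound in~\eqref{eq:old}. The accelerated methods of~\cite{GDH} use the same heterogeneity model. That model refers to a fixed norm and fixed weights on the costs.

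\subsection{Corrupted linear systems and secure state estimation}
The guarantees for hard thresholding~\cite{BJK} and for quantile Kaczmarz methods~\cite{Ste,SR} depend on singular values of submatrices of the data. These methods and $\ell_1$-type decoders~\cite{FTD} assume that only responses are corrupted. On random data they can tolerate many more than $\sigma$ corruptions, so their guarantees and ours are incomparable. Mao et al.~\cite{MMST} prove that secure state reconstruction is NP-hard in general, and polynomial under eigenvalue observability. For a static parameter, the latter condition requires $2f+1$ agents that each have data of rank $d$. It implies $f<\sigma$.

\subsection{Subspace recovery, sampling and relaxations}
The closest precedent for our first result is robust subspace recovery. If each agent holds one data point and the points are in general position, $f<\sigma$ becomes the threshold $f/n<1/(d+1)$ of Hardt and Moitra~\cite{HM}, which Tyler's estimator also reaches~\cite{Zha}. Our iteration is a relative of Tyler's iteration and of operator scaling~\cite{GGOW}. We allow any number of points per agent and assume no general position of either honest or faulty data. The determinant inequality behind Lemma~\ref{lem:norm} adapts the proof of the finiteness criterion for Brascamp--Lieb constants in~\cite{BCCT}.

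Our second algorithm derandomizes the old idea of guessing an uncorrupted set of equations~\cite{Pra,FB}. The quantity $\sigma$ is a version of the strength of a polymatroid, and a randomized counterpart of Theorem~\ref{thm:two} can be obtained from the sampling argument of~\cite{CCV}. Our contribution there is a small explicit family of sets that works for all data and all faulty sets. Its analysis uses a lower bound for expander walks in the manner of~\cite{AFWZ}.

Our third algorithm uses a lift-and-project relaxation~\cite{SA,LS}. Its analysis borrows the use of conditioning and variance from correlation rounding~\cite{BRS}. We are not aware of an earlier guarantee of this kind for an unknown norm.

\section*{Paper Organization}
Sections~\ref{sec:not} and~\ref{sec:frame} give the notation and assumptions. Sections~\ref{sec:a1}--\ref{sec:c3} describe the three algorithms, each followed by its guarantees. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes. Noise is treated in Appendix~\ref{app:noise}, and the proofs are in Appendix~\ref{app:proofs}.

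\section{Notations}\label{sec:not}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean norm and the operator norm are both written $\norm{\cdot}$, the Frobenius norm is $\norm{\cdot}_F$, and $\Ball$ is the Euclidean unit ball. The positive semidefinite order is $\preceq$, and $A^+$ is the pseudoinverse of $A$. For $G\succ0$, let $\norm{u}_G^2=u^TGu$ and let $\dist_G$ be the corresponding distance. For every matrix $M$ with the appropriate number of columns,
\begin{equation}\label{eq:dist}
\dist_G(u,\ker M)^2=u^TM^T(MG^{-1}M^T)^+Mu .
\end{equation}
Operations are counted in exact arithmetic.

\section{Optimization Framework}\label{sec:frame}
Throughout, $1\le f<n/2$ and $|\cH|\ge n-f$. The server may send a point $w$ to any agent. An honest agent $i$ returns $\nabla C_i(w)$, where $C_i:\R^d\to\R$ is its cost. Faulty agents may collude, know everything, and give answers that fit no cost function. Communication is synchronous unless stated otherwise, and then a missing answer is read as zero.

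We always assume (A1) below. The other two assumptions are used only where they are named. In (A3) the server knows a bounded set containing $w^*$, which after rescaling we take to be $\cW=[-1,1]^d$.

\begin{itemize}
\item[\textbf{(A1)}] \textbf{Common minimizer.} Each honest cost is convex, has a $\mu$-Lipschitz gradient, and is minimized over $\R^d$ at $w^*$.
\item[\textbf{(A2)}] \textbf{$2f$-redundancy.} Any $n-2f$ honest costs have $w^*$ as their only common minimizer.
\item[\textbf{(A3)}] \textbf{Redundancy in some norm.} Let $K_i$ be the set of minimizers of $C_i$ in $\cW$. There are $G\succ0$ and $m>0$ such that, for every $S\subseteq\cH$ of size $n-2f$,
\[
\sum_{i\in S}\dist_G(w,K_i)^2\ge m\norm{w-w^*}_G^2\qquad\text{for all } w\in\cW .
\]
\end{itemize}
Assumption (A3) involves only the sets of minimizers. To express accuracy, let $K_i(\delta)=\{y\in\cW:\norm{\nabla C_i(y)}\le\mu\delta\}$ and
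\begin{equation}\label{eq:omega}
\omega(\delta)=\max_{w,\,S}\ \Big[\norm{w-w^*}_G-\Big(\frac1m\sum_{i\in S}\dist_G(w,K_i(\delta))^2\Big)^{1/2}\Big],
\end{equation}
with $w$ and $S$ as in (A3). Taking $w=w^*$ shows that $\omega(\delta)\ge0$. As $\delta\to0$ the compact sets $K_i(\delta)$ decrease to $K_i$, and hence converge to it in Hausdorff distance. So (A3) gives $\omega(\delta)\to0$.

\begin{claim}\label{clm:convex}
Suppose there are $G\succ0$ and weights $c_i>0$ such that, in the norm $\norm{\cdot}_G$, each honest $c_iC_i$ is $\mu_G$-smooth and each average of $n-2f$ of them is $\gamma_G$-strongly convex. Then (A3) holds with
\[
m=\frac{(n-2f)\gamma_G}{\mu_G},\qquad \omega(\delta)\le\frac{2\mu\,\norm{G^{-1}}^{1/2}\max_ic_i}{\gamma_G}\,\delta .
\]
\end{claim}
\begin{proof} See Appendix~\ref{app:claims}.\end{proof}
The setting of Theorem 2 of~\cite{GV19} is the case $G=I$, $c_i=1$.

\subsection{Linear Regression}
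For regression, $C_i(w)=\frac12\norm{X_iw-Y_i}^2$, so that $\nabla C_i(w)=X_i^TX_i(w-w^*)$ for honest $i$. We take $\lambda$ and $\gamma$ to be the largest valid constants in their definitions.

\begin{claim}\label{clm:sigma}
For linear regression, $\sigma\ge(n-f)\lambda/\mu\ge(n-f)\gamma/\mu$.
\end{claim}
\begin{proof} See Appendix~\ref{app:claims}.\end{proof}

Thus $f/n<1/(1+\mu/\lambda)$ implies $f<\sigma$. Since $\gamma\le\lambda\le\mu$, so do both conditions in~\eqref{eq:old}. So does the condition $f/n<1/(2+\mu/\gamma-\gamma/\mu)$, which is stated without proof in Theorem 5 of~\cite{GV19}.

The strength does not change when each $X_i$ is replaced by $R_iX_iA$ with $R_i$ and $A$ invertible. Claim~\ref{clm:sigma} therefore also holds with $\lambda$ and $\mu$ computed after any such preconditioning. The next lemma is a converse: the honest data are well conditioned in a suitable norm. Our algorithms never compute this norm.

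\begin{lemma}\label{lem:norm}
Let $\sigma>0$. There is a number $\Lambda\geq 0$, depending only on the honest matrices $X_i$, such that for every $s\in(0,\sigma)$ some $G$ with $e^{-\Lambda/(\sigma-s)}I\preceq G\preceq I$ satisfies
\begin{equation}\label{eq:good}
\sum_{i\in\cH}\dist_G(u,\ker X_i)^2\ge s\norm{u}_G^2\qquad\text{for all }u\in\R^d.
\end{equation}
If the entries of these matrices are integers of absolute value at most $2^\ell$, one can take $\Lambda=3nd(\ell+\ln d)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:norm}.\end{proof}

\section{Algorithm-I: Iterated Distances}\label{sec:a1}
The server keeps a positive definite quadratic form on $\R^{d+1}$. In each iteration it adds to this form the squared distances to the agents' solution spaces, measured in the form itself.

\begin{enumerate}
\item[S1:] The server requests gradients at $0$ and at the standard basis vectors $e_1,\dots,e_d$. From the answers $g_i(\cdot)$ of agent $i$ it builds
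\[
M_i=\big[\,g_i(e_1)-g_i(0),\ \dots,\ g_i(e_d)-g_i(0),\ g_i(0)\,\big]\in\R^{d\times(d+1)} .
\]
For honest $i$ we have $M_i(x,\alpha)=X_i^TX_i(x-\alpha w^*)$ for all $(x,\alpha)\in\R^d\times\R$.
\item[S2:] Starting from $Q_0=I$, the server computes
\begin{equation}\label{eq:update}
Q_{t+1}=Q_t+\sum_{i=1}^nM_i^T(M_iQ_t^{-1}M_i^T)^+M_i .
\end{equation}
Its estimate $w^t$ is the minimizer of $\norm{(w,1)}_{Q_t}$ over $w\in\R^d$.
\end{enumerate}
In an asynchronous system the server starts S2 at once, and uses $M_i=0$ until all the answers of agent $i$ have arrived.

\subsection{Computational Complexity}
Each agent computes $d+1$ gradients in total. The server stores $O(nd^2)$ numbers and spends $O(nd^3)$ operations per iteration. It does not need $f$, $\sigma$, $\mu$ or a step size.

\subsection{Intuition}
The distance from a point to a subspace is at most the norm of the point. Each term of the sum in~\eqref{eq:update} is therefore at most $Q_t$, whatever the agent reports. This acts like the norm cap of~\cite{GV19}, but in every direction separately. At $(w^*,1)$ the honest terms vanish, so the form grows there by a factor of at most $1+f$ per iteration. Away from the line through $(w^*,1)$, the honest terms make it grow at an asymptotic rate of at least $1+\sigma$.

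\section{Convergence Analysis: Algorithm-I}

\begin{theorem}\label{thm:one}
Consider linear regression with $f<\sigma$, and let $\Lambda$ be as in Lemma~\ref{lem:norm}. For every $s\in(f,\sigma)$ and $t\ge0$,
\[
\norm{w^t-w^*}\le\big(1+\norm{w^*}^2\big)\,e^{\Lambda/(2(\sigma-s))}\Big(\frac{1+f}{1+s}\Big)^{t/2}.
\]
If the honest answers are only guaranteed to be available from iteration $t_0$ on, the bound holds with an extra factor $(1+s)^{t_0/2}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:one}.\end{proof}

Neither the tolerance nor the asymptotic rate depends on conditioning. The delay caused by $\Lambda$ is polynomial in the input length. Indeed, $\sigma$ is a fraction with denominator at most $d$, so $f<\sigma$ implies $\sigma-f\ge1/d$. For integer data as in Lemma~\ref{lem:norm}, the choice $s=(f+\sigma)/2$ gives error at most $\epsilon<1$ after
\[
O\Big(n^2d^3(\ell+\ln 2d)+nd\ln\frac{1+\norm{w^*}}{\epsilon}\Big)
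\]
iterations.

No algorithm can replace $f<\sigma$ by $f\le\sigma$ without a further assumption. Let $d=1$, let $f$ agents report the equation $w=1$, let $f$ report $w=-1$, and let the rest have zero costs. Either of the first two groups may be the faulty one, and $\sigma=f$ in both cases. This instance violates (A2). We now show that under (A2) one can go beyond $\sigma$.

\section{Algorithm-II: Deterministic Subset Search}
The server solves the equations of each set of agents in a fixed family, and checks the solutions against all the agents. The family is built from the Margulis--Gabber--Galil graphs~\cite[Theorem 8.2]{HLW}: for every integer $h\ge1$ there is an explicit $8$-regular undirected multigraph on $h^2$ vertices whose normalized adjacency operator has norm at most $5\sqrt2/8$ on functions of mean zero.

Fix a prime $N\in[16n,32n]$. A \emph{seed} is a pair $(a,b)\in\Z_N^2$. It \emph{selects} the agents $i\in[n]$ with
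\[
(ai+b)\bmod N<\lfloor N/(8f)\rfloor .
\]
For an integer $k\ge1$, a \emph{block} is a sequence of $64k$ seeds. The number of blocks is a square, so we can identify the blocks with the vertices of one of the above graphs. Let $\tau=2\lceil\log_22d\rceil$. For each walk of length $100k\tau$ in this graph, take the blocks visited at times $0,100k,\dots,100k\tau$, and form the set of all agents selected by their seeds. These sets make up the family $\mathcal F_k$.

\begin{enumerate}
\item[S1:] The server obtains $M_1,\dots,M_n$ as in Algorithm-I.
\item[S2:] For $k=1,2,\dots$ it builds a list $\cL_k$. For each $S\in\mathcal F_k$, if the system $M_i(w,1)=0$, $i\in S$, has a unique solution, that solution enters $\cL_k$. The server stops and outputs $w\in\cL_k$ as soon as $M_i(w,1)=0$ for at least $n-f$ agents.
\end{enumerate}

\section{Convergence Analysis: Algorithm-II}

\begin{theorem}\label{thm:two}
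Consider linear regression with $\sigma>0$. The list $\cL_k$ is computed in $(nd)^{O(k)}$ operations, and it contains $w^*$ whenever $k\ge f/\sigma$. If (A2) holds, Algorithm-II outputs $w^*$ after $(nd)^{O(1+f/\sigma)}$ operations. The implied constants are absolute.
\end{theorem}
\begin{proof} See Appendix~\ref{app:two}.\end{proof}

Under (A2) the honest data have rank $d$, so $\sigma\ge1$ automatically. The operation count does not depend on the magnitudes of the data. Redundancy is used only to choose from the list. Without it, a list of this size is unavoidable.

\begin{claim}\label{clm:list}
Let $s,k,d$ be positive integers with $2k\le d$, and let $n=s(d+1)$ and $f=ks$. There are reports that are consistent with $\binom dk$ different values of $w^*$, each with honest data of strength $s$.
\end{claim}
\begin{proof} See Appendix~\ref{app:claims}.\end{proof}

For $s\le d$ and $k\le\sqrt d$ we have $\binom dk=(nd)^{\Omega(f/\sigma)}$. This bounds the list size. It is not a lower bound on running time under (A2).

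\section{Algorithm-III: Convex Costs in an Unknown Norm}\label{sec:a3}
A general convex cost cannot be learned from finitely many gradients. The server instead records \emph{cuts}, which are linear inequalities that $w^*$ satisfies if the reporting agent is honest. It combines them in a linear program that allows for the possibility that they are false.

The server knows $f$, a valid $\mu$ in (A1) and a valid $m$ in (A3). It does not know $G$. Given $\delta\in(0,1)$, let
\[
L=\left\lceil\frac{2\ln(8d^2)}{\ln(1+m/(2f))}\right\rceil .
\]
A \emph{node} is a word of length at most $L$ over the alphabet $[n]\times\{0,1\}$. The letter $(i,0)$ stands for ``agent $i$ is honest'' and $(i,1)$ for ``agent $i$ is faulty''. Let $T\le(2n)^{L+1}$ be the number of nodes, and let $\zeta=m\delta^2/(nT)$.

\paragraph{The linear program.} Let $P\subseteq\cW$ be a polytope. Each node $u$ has variables $z_u=(v_u,\alpha_u)\in\R^d\times\R$. The constraints are
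\begin{align}
&\alpha_\emptyset=1,\qquad \alpha_u\ge0,\qquad v_u\in\alpha_uP,\label{eq:lp1}\\
&z_u=z_{u(i,0)}+z_{u(i,1)}\quad (i\in[n]),\qquad \sum_{i=1}^n\alpha_{u(i,1)}\le f\alpha_u,\label{eq:lp2}\\
&\iprod a{v_{u(i,0)}}\le b\,\alpha_{u(i,0)}\quad\text{for each cut $\iprod ax\le b$ recorded for agent $i$.}\label{eq:lp3}
\end{align}
Line~\eqref{eq:lp1} applies to all nodes, and the other two to nodes of length less than $L$. When $\alpha_u>0$, let $x_u=v_u/\alpha_u$.

\paragraph{Inspecting a solution.} For each node $u$ that ends in a letter $(i,0)$ and has $\alpha_u\ge\zeta$, the server asks agent $i$ for its gradient $g$ at $x_u$. If $\norm g>\mu\delta$, it records for agent $i$ the cut
\begin{equation}\label{eq:cut}
\iprod{g/\norm g}{x-x_u}\le-\delta .
\end{equation}
The solution is \emph{accepted} if the inspection records no cut.

\paragraph{Testing a point $p$.} The server inspects solutions with $\norm{v_\emptyset-p}_\infty\le\delta$, adding the new cuts to the program each time. The point \emph{passes} when a solution is accepted, and \emph{fails} when no such solution remains. The solutions are chosen by the rule given in the proof of Lemma~\ref{lem:test}.

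\paragraph{The main loop.} We use the standard shallow-cut ellipsoid update~\cite[Chapter 3]{GLS}. If the boundary of a half-space in $\R^j$ meets $c+\frac1{2j}A\Ball$, the update gives an ellipsoid that contains the intersection of the half-space with $c+A\Ball$. Its volume is at most $e^{-1/(8(j+1))}$ times that of $c+A\Ball$.

The server starts from the ellipsoid $2\sqrt d\,\Ball$ and repeats two steps.
\begin{enumerate}
\item[S1:] Let the current ellipsoid be $c+A\Ball$, where $A$ has columns $a_1,\dots,a_d$. With $P=\cW\cap(c+A[-1,1]^d)$, test the $2d$ points $c\pm a_j/(2d)$. If all of them pass, output $c$.
\item[S2:] If a point $p$ fails, let $p'$ be the point nearest to $p$ among the values of $v_\emptyset$ allowed by \eqref{eq:lp1}--\eqref{eq:lp3}. Update the ellipsoid with the half-space $\iprod{p-p'}{x-p}\le0$.
\end{enumerate}

\section{Convergence Analysis: Algorithm-III}\label{sec:c3}
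The main step is that an accepted solution lies much closer to $w^*$ than the farthest point of $P$ does. This holds in the norm of (A3), although the program makes no reference to that norm. Let $\Gamma=\max_{x,y\in\cW}\norm{x-y}_G$.

\begin{lemma}\label{lem:contract}
Under (A3), every accepted solution satisfies
\[
\norm{v_\emptyset-w^*}_G\le\max\Big\{4(\omega(\delta)+\Gamma\delta),\ \frac1{8d^2}\max_{x\in P}\norm{x-w^*}_G\Big\}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:contract}.\end{proof}

\begin{lemma}\label{lem:test}
A point can be tested with $O(T^2d^2\ln(Td/\delta))$ inspections and projections onto explicitly given polytopes.
\end{lemma}
\begin{proof} See Appendix~\ref{app:test}.\end{proof}

\begin{theorem}\label{thm:three}
Under (A1) and (A3), for any $f<n/2$, Algorithm-III outputs a point $\widehat w$ with
\[
\norm{\widehat w-w^*}_G\le10(\omega(\delta)+\Gamma\delta).
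\]
It requests at most $n^{O((1+f/m)\ln2d)}\ln^2(2/\delta)$ gradients. The number and the sizes of the convex quadratic programs that it solves obey a bound of the same form.
\end{theorem}
\begin{proof} See Appendix~\ref{app:three}.\end{proof}

In the setting of Claim~\ref{clm:convex} the error is linear in $\delta$. The conditioning of $G$ and the spread of the weights $c_i$ then affect the complexity only through a logarithm. For example, take costs that satisfy the second condition in~\eqref{eq:old}, and replace each $C_i(w)$ by $C_i(Aw)/c_i$ for an unknown invertible $A$ and unknown $c_i>0$. This can make $\mu/\gamma$ arbitrarily large, but Theorem~\ref{thm:three} still applies with $m=f$.

\section{Numerical Example}\label{sec:ex}
Let $n=10$, $d=2$, $f=3$ and $X_i=[\,1\quad i/1000\,]$. Then $\mu\ge1$, and the second coordinate shows that $\lambda\le10^{-4}$. The conditions~\eqref{eq:old} do not allow even one fault. Any two rows are independent. With seven honest agents, the ratio in~\eqref{eq:sigma} is thus at least $6$ for a line and equals $7/2$ for the plane. So $\sigma=3.5$ and Algorithm-I tolerates three faults. Its asymptotic convergence factor is at most $\sqrt{4/4.5}<0.95$.

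More generally, let each agent hold $r$ points, where $r$ divides $d$ and $d/r\le n-f$. Suppose any $d$ honest points are linearly independent, as in polynomial regression with distinct inputs. Then every set of $d/r$ honest agents has $\sum_i\dim(X_iU)\ge\dim U$. Averaging over these sets gives $\sigma\ge(n-f)r/d$. Theorem~\ref{thm:one} therefore applies whenever $f/n<r/(r+d)$, however close to dependent the points are.

For an instance beyond this threshold, take $r=1$, $d\ge21$, $n=d^2$ and $f=10d$. Then (A2) holds and $f/\sigma<20$. Algorithm-II takes time polynomial in $d$, while exhaustive search examines $2^{\Omega(d\log d)}$ sets.

\section{Conclusion}\label{sec:conc}
For linear regression, polynomial-time Byzantine fault tolerance does not require well-conditioned data: it suffices that $f$ be at most a constant times the strength. For convex costs, it suffices that the costs be well conditioned in some unknown Euclidean norm, at a quasi-polynomial price. We do not know whether that price can be made polynomial, or whether the exponent $f/\sigma$ is needed in the running time under $2f$-redundancy.

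\appendix

\section{Appendix: Noisy Responses}\label{app:noise}
Suppose that $Y_i=X_iw^*+\xi_i$ for honest $i$, where $\norm{\xi_i}\le\xi$ and the server knows $\xi>0$. Let $A_i$ consist of the first $d$ columns of $M_i$. For $z=(x,\alpha)$, define
\[
\psi_i(z)=\xi^{-2}(M_iz)^TA_i^+M_iz+\alpha^2
\]
if $A_i$ is symmetric positive semidefinite, and $\psi_i=0$ otherwise. Fix $s_0\in(f,\sigma)$. The choice $s_0=f+1/(2d)$ is valid whenever $f<\sigma$. Write $q_t(z)=z^TQ_tz$, and replace~\eqref{eq:update} by
\[
q_{t+1}(z)=\frac1{1+s_0}\Big(q_t(z)+\sum_{i=1}^n\min_{v\in\R^{d+1}}\big[q_t(z-v)+\psi_i(v)\big]\Big).
\]
This is again a positive definite quadratic form, computable in $O(nd^3)$ operations.

\begin{theorem}\label{thm:noise}
Let $f<s_0<s<\sigma$, and let $G\succ0$ satisfy~\eqref{eq:good}. Let $\nu>0$ be such that $\norm{X_iu}\ge\nu\dist_G(u,\ker X_i)$ for all $u$ and all $i\in\cH$. Then
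\[
\limsup_{t\to\infty}\norm{w^t-w^*}_G\le\frac{2\xi}{\nu}\sqrt{\frac{ns_0}{(s-s_0)(s_0-f)}} .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:noiseproof}.\end{proof}
Such a $\nu$ always exists. Conditioning thus affects the size of the error, but not the number of faults tolerated.

\section{Appendix: Proofs}\label{app:proofs}

\subsection{Proofs of Claims~\ref{clm:convex}, \ref{clm:sigma} and~\ref{clm:list}}\label{app:claims}

\paragraph{Claim~\ref{clm:convex}.} Let $\delta\ge0$, $y_i\in K_i(\delta)$ and $r=\norm{w-w^*}_G$. Smoothness between $y_i$ and $w$, and convexity between $y_i$ and $w^*$, give
\[
c_i\big(C_i(w)-C_i(w^*)\big)\le c_i\iprod{\nabla C_i(y_i)}{w-w^*}+\frac{\mu_G}2\norm{w-y_i}_G^2 .
\]
Let $b$ be the claimed bound on $\omega(\delta)$. The first term on the right is at most $\gamma_Gbr/2$. Summed over $i\in S$, the left side is at least $(n-2f)\gamma_Gr^2/2$. Hence $\sum_{i\in S}\norm{w-y_i}_G^2\ge m(r^2-br)$, which is at least $m(r-b)^2$ when $r\ge b$. This proves $\omega(\delta)\le b$. The case $\delta=0$ is (A3).

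\paragraph{Claim~\ref{clm:sigma}.} Let $\Pi$ be the orthogonal projection onto $U$. The matrix $\Pi X_i^TX_i\Pi$ has rank $\dim(X_iU)$ and norm at most $\mu$. Therefore
\[
\mu\sum_{i\in\cH}\dim(X_iU)\ge\sum_{i\in\cH}\tr(\Pi X_i^TX_i\Pi)\ge(n-f)\lambda\dim U .
\]
Also $\lambda\ge\gamma$, because the average over $n-f$ costs is the mean of the averages over its subsets of size $n-2f$.

\paragraph{Claim~\ref{clm:list}.} Split the agents into groups $0,1,\dots,d$ of size $s$. For $j\ge1$, the agents of group $j$ hold the equation $e_j^Tw=0$. Those of group $0$ hold $k$ equations $Xw=Y$, where all $k\times k$ minors of $[X\ Y]$ are nonzero; a Vandermonde matrix will do. For each $J\subseteq[d]$ of size $k$, Cramer's rule gives a solution $w_J$ of $Xw=Y$ whose support is exactly $J$. These solutions are distinct.

Declare the groups in $J$ faulty. Then $w_J$ satisfies all the honest equations. One agent from each honest group gives a nonsingular $d\times d$ system, and there are $s$ disjoint copies of this system. So the strength is at least $s$, and $U=\R^d$ gives equality.

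\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
All sums over $i$ run over the honest agents with $X_i\neq0$. Let $B_i$ consist of a maximal independent set of rows of $X_i$, say $r_i$ rows. Note that $\sigma d\le\sum_ir_i\le nd$. Define $\varphi(\Theta)=\sum_i\ln\det(B_i\Theta B_i^T)$. We first find $\Lambda_0$ such that
\begin{equation}\label{eq:det}
\varphi(\Theta)\ge\sigma\ln\det\Theta-\Lambda_0\qquad\text{for all }\Theta\succeq I .
\end{equation}

Call a tuple of sets $J_i\subseteq[d]$ with $|J_i|=r_i$ \emph{admissible} if $\sum_i|J_i\cap[j]|\ge\sigma j$ for all $j\in[d]$. Let $t_1\ge\dots\ge t_d\ge t_{d+1}=1$. For an admissible tuple, summation by parts gives
\[
\sum_i\sum_{j\in J_i}\ln t_j=\sum_{j=1}^d(\ln t_j-\ln t_{j+1})\sum_i|J_i\cap[j]|\ge\sigma\sum_{j=1}^d\ln t_j .
\]
Let $V=[v_1,\dots,v_d]$ be invertible, and let $V_J$ denote its columns with indices in $J$. Keeping one term of the Cauchy--Binet formula for each $i$, we obtain
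\begin{equation}\label{eq:cb}
\varphi\Big(\sum_{j=1}^dt_jv_jv_j^T\Big)\ge\sigma\sum_{j=1}^d\ln t_j+\ln D(V),\qquad D(V)=\max_{\text{admissible}}\ \prod_i\det(B_iV_{J_i})^2 .
\end{equation}
We have $D(V)>0$. To see this, put $j$ in $J_i$ when $B_iv_j$ is not in the span of $B_iv_1,\dots,B_iv_{j-1}$. Then $B_iV_{J_i}$ is invertible and $|J_i\cap[j]|=\dim(X_i\operatorname{span}\{v_1,\dots,v_j\})$. The tuple is admissible by~\eqref{eq:sigma}.

The function $D$ is continuous, so it has a positive minimum on the orthogonal group. Applying~\eqref{eq:cb} to the spectral decomposition of $\Theta$ proves~\eqref{eq:det}.

For integer data we choose $V$ differently. Let $v_1,\dots,v_d$ be independent vectors that attain the successive minima of $\Z^d$ in the norm $\norm{\cdot}_{\Theta^{-1}}$, and let $t_j=\norm{v_j}_{\Theta^{-1}}^{-2}$. The standard basis vectors have norm at most $1$, so $t_1\ge\dots\ge t_d\ge1$. Minkowski's second theorem states that the product of the successive minima, times the volume of the unit ball of the norm, is at most $2^d$. That volume is at least $(2/\sqrt d)^d\sqrt{\det\Theta}$, so $\prod_jt_j\ge d^{-d}\det\Theta$.

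Each $t_jv_jv_j^T$ is at most $\Theta$, so their sum is at most $d\Theta$. Also $D(V)\ge1$, since it is a positive integer. Now~\eqref{eq:cb} gives
\[
\varphi(\Theta)+\sum_ir_i\ln d=\varphi(d\Theta)\ge\sigma\ln\det\Theta-\sigma d\ln d ,
\]
and~\eqref{eq:det} holds with $\Lambda_0=2nd\ln d$.

In both cases put $\Lambda=\Lambda_0+\varphi(I)$, which is nonnegative by~\eqref{eq:det}. For integer data, Hadamard's inequality gives $\varphi(I)\le nd\ln(4^\ell d)$, so $\Lambda\le3nd(\ell+\ln d)$.

Finally, minimize $\varphi(\Theta)-s\ln\det\Theta$ over $\Theta\succeq I$. On this closed set $\norm\Theta\le\det\Theta$, so~\eqref{eq:det} shows that a minimizer $\Theta$ exists. Comparison with $I$ gives $(\sigma-s)\ln\det\Theta\le\Lambda$. The derivative at $\Theta$ in each feasible direction $uu^T$ is nonnegative, that is,
\[
\sum_iu^TB_i^T(B_i\Theta B_i^T)^{-1}B_iu\ge s\,u^T\Theta^{-1}u .
\]
By~\eqref{eq:dist}, the matrix $G=\Theta^{-1}$ has the required properties.

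\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
Let $q_t(z)=z^TQ_tz$, $z^*=(w^*,1)$ and $R=\norm{z^*}^2$. By~\eqref{eq:dist},
\[
q_{t+1}(z)=q_t(z)+\sum_{i=1}^n\min_{v\in\ker M_i}q_t(z-v).
\]
Each term of the sum lies between $0$ and $q_t(z)$. In particular $Q_t\succeq I$. At $z=z^*$ the honest terms vanish, so
\begin{equation}\label{eq:upper}
q_t(z^*)\le R(1+f)^t .
\end{equation}

Take $G$ from Lemma~\ref{lem:norm}, and let $\pi(x,\alpha)=x-\alpha w^*$. This linear map has norm $\sqrt R$, and it sends $\ker M_i$ into $\ker X_i$ for honest $i$. We claim that
\begin{equation}\label{eq:lower}
q_t(z)\ge c_t\norm{\pi z}_G^2\quad\text{for all }z,\qquad\text{where } c_t=(1+s)^t/R .
\end{equation}
For $t=0$ this follows from $G\preceq I$. If it holds for $t$, then dropping the faulty terms and using~\eqref{eq:good} gives
\[
q_{t+1}(z)\ge c_t\norm{\pi z}_G^2+c_t\sum_{i\in\cH}\dist_G(\pi z,\ker X_i)^2\ge(1+s)c_t\norm{\pi z}_G^2 .
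\]
This proves~\eqref{eq:lower}. By the choice of $w^t$,
\[
c_t\norm{w^t-w^*}_G^2\le q_t(w^t,1)\le q_t(z^*)\le R(1+f)^t .
\]
The stated bound follows from $G\succeq e^{-\Lambda/(\sigma-s)}I$.

With delays,~\eqref{eq:upper} is unchanged, because $M_i=0$ contributes nothing. Since $q_t\ge q_0$ for all $t$, the induction can start at $t_0$. It gives~\eqref{eq:lower} with $c_t=(1+s)^{t-t_0}/R$.

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
The family $\mathcal F_k$ has at most $N^{128k}8^{100k\tau}=(nd)^{O(k)}$ members, and each requires one Gaussian elimination. An output satisfies the equations of at least $n-2f$ honest agents, so under (A2) it equals $w^*$. It remains to show that, for $k\ge f/\sigma$, some member of $\mathcal F_k$ consists of honest agents whose matrices $X_i$ have no common nonzero kernel vector.

\paragraph{Normalization.} Apply Lemma~\ref{lem:norm} with $s=f/(2k)$. Let $P_i$ be the matrix of the form $\dist_G(\cdot,\ker X_i)^2$, and let $P=\sum_{i\in\cH}P_i$. Then $P_i\preceq G\preceq P/s$. So the matrices $D_i=sP^{-1/2}P_iP^{-1/2}$ satisfy
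\[
0\preceq D_i\preceq I,\qquad\sum_{i\in\cH}D_i=sI,\qquad\ker D_i=P^{1/2}\ker X_i .
\]
We may therefore work with the kernels of the $D_i$. Call a seed or a block \emph{clean} if it selects no faulty agent, and let $\chi$ be the indicator of being clean. For a seed or a block, let $\Pi$ be the orthogonal projection onto the common kernel of the $D_i$ of the selected honest agents.

\paragraph{One seed.} A uniformly random seed selects the agents pairwise independently, each with the same probability $p\in[\frac1{16f},\frac1{8f}]$. It is clean with probability $q_0\ge7/8$. Let $Z$ be the sum of the selected honest $D_i$.

By a union bound, the probability that the seed is clean and selects a given honest agent is at least $p-fp^2\ge\frac78p$. So $\E[\chi Z]\succeq\frac78psI$. Since $ps\le1/16$,
\[
\E[\chi Z^2]\preceq\E[Z^2]=p^2s^2I+(p-p^2)\sum_{i\in\cH}D_i^2\preceq\tfrac{17}{16}psI .
\]
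Comparing eigenvalues gives $I-\Pi\succeq2Z-Z^2$. Hence $\E[\chi(I-\Pi)]\succeq\frac12psI\succeq\frac1{64k}I$, and so
\begin{equation}\label{eq:seed}
\E\big[\chi\norm{\Pi u}^2\big]\le q_0\Big(1-\frac1{64k}\Big)\norm u^2\qquad\text{for all }u .
\end{equation}

\paragraph{One block.} A uniformly random block is clean with probability $q=q_0^{64k}$. If its seeds have projections $\Pi_1,\dots,\Pi_{64k}$, its own projection satisfies $\Pi=\Pi\,\Pi_{64k}\cdots\Pi_1$. The seeds are independent, so repeated use of~\eqref{eq:seed} gives
\begin{equation}\label{eq:block}
\E\big[\chi\norm{\Pi u}^2\big]\le e^{-1}q\norm u^2\le0.4\,q\norm u^2 .
\end{equation}

\paragraph{The walk.} We use inner products with respect to the uniform distribution on blocks. Let $W$ be the transition operator of $100k$ steps in the graph, and let $J$ replace a function by its mean. Then $W$ is self-adjoint, and
\[
\norm{W-J}\le(5\sqrt2/8)^{100k}\le0.1\,(7/8)^{64k}\le0.1\,q .
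\]
Choose a uniformly random walk. From now on, let $\Pi_0,\dots,\Pi_\tau$ be the projections of the $\tau+1$ blocks taken from it, and let $\mathcal C$ be the event that all these blocks are clean.

Let $\chi$ also denote multiplication by $\chi$. We have $\norm\chi^2=q$ and $\iprod\chi{W\chi}\ge0.9\,q^2$. As $\tau$ is even, Jensen's inequality for the spectral measure of $\chi W\chi$ gives
\begin{equation}\label{eq:walk1}
\Pr(\mathcal C)=\iprod\chi{(\chi W\chi)^\tau\chi}\ge q\,(0.9\,q)^\tau .
\end{equation}

Next consider functions $F$ from blocks to $d\times d$ matrices, with squared norm $\E\norm F_F^2$. The operators $W$ and $J$ act entrywise. The map $\cP F=\chi\,\Pi F\Pi$ is an orthogonal projection. Applying~\eqref{eq:block} to the columns of a constant $F$ gives $\norm{\cP J\cP}=\norm{\cP J}^2\le0.4\,q$. Therefore $\norm{\cP W\cP}\le0.5\,q$. The constant function $I$ has $\norm{\cP I}^2\le qd$, so
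\begin{equation}\label{eq:walk2}
\E\big[1_{\mathcal C}\norm{\Pi_\tau\cdots\Pi_0}_F^2\big]=\iprod{\cP I}{(\cP W\cP)^\tau\cP I}\le qd\,(0.5\,q)^\tau .
\end{equation}
Since $d(5/9)^\tau<1$, the bound in~\eqref{eq:walk2} is smaller than the bound in~\eqref{eq:walk1}. Some walk in $\mathcal C$ thus has $\norm{\Pi_\tau\cdots\Pi_0}_F<1$. This product fixes every vector in the common kernel of the selected agents, so that kernel is $\{0\}$.

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}
Write $\omega=\omega(\delta)$ and $r_u=\norm{x_u-w^*}_G$. Nodes with $\alpha_u=0$ have $v_u=0$, and we omit terms that involve them.

Fix a node $u$ of length less than $L$ with $\alpha_u>0$, and let $s_i=\alpha_{u(i,1)}/\alpha_u$. By~\eqref{eq:lp2}, we have $s_i\in[0,1]$, $\sum_is_i\le f$ and $x_u=(1-s_i)x_{u(i,0)}+s_ix_{u(i,1)}$. The variance of this two-point distribution is
\[
V_i(u)=(1-s_i)\norm{x_{u(i,0)}-x_u}_G^2+s_i\norm{x_{u(i,1)}-x_u}_G^2 .
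\]
Since $s_i(x_{u(i,1)}-x_u)=-(1-s_i)(x_{u(i,0)}-x_u)$, we get
\begin{equation}\label{eq:var}
s_iV_i(u)=(1-s_i)\norm{x_{u(i,0)}-x_u}_G^2 .
\end{equation}
Both sides are zero if $s_i\in\{0,1\}$.

For honest $i$, let $y_i=x_{u(i,0)}$ if $\alpha_{u(i,0)}\ge\zeta$, and let $y_i=w^*$ otherwise. The solution was accepted, so $y_i\in K_i(\delta)$ in both cases. The weights $1-s_i$, $i\in\cH$, lie in $[0,1]$ and sum to at least $n-2f$. A sum of nonnegative numbers with such weights is at least the sum of the $n-2f$ smallest numbers. So~\eqref{eq:omega} gives
\[
\sum_{i\in\cH}(1-s_i)\norm{x_u-y_i}_G^2\ge m(r_u-\omega)_+^2 .
\]
A term with $\alpha_{u(i,0)}<\zeta$ is at most $\zeta\Gamma^2/\alpha_u$. By~\eqref{eq:var}, the other terms sum to at most $f\max_iV_i(u)$. Hence
\begin{equation}\label{eq:gain}
f\max_iV_i(u)\ge m(r_u-\omega)_+^2-n\zeta\Gamma^2/\alpha_u .
\end{equation}

Now follow a random path $u_0=\emptyset,u_1,\dots,u_L$. At a node $u$, take the first $i$ that maximizes $V_i(u)$, and move to $u(i,b)$ with probability $\alpha_{u(i,b)}/\alpha_u$, for $b=0,1$. A node $u$ that the path can reach is reached with probability $\alpha_u$. In particular $\E[1/\alpha_{u_j}]\le T$.

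Let $h_j=\E\,r_{u_j}^2$. The points $x_{u_j}$ form a martingale, so $h_{j+1}-h_j=\E\max_iV_i(u_j)\ge0$. The triangle inequality in $L^2$ gives $\E(r_{u_j}-\omega)_+^2\ge(\sqrt{h_j}-\omega)_+^2$. By~\eqref{eq:gain} and the choice of $\zeta$,
\[
h_{j+1}\ge h_j+\frac mf\Big[(\sqrt{h_j}-\omega)_+^2-\Gamma^2\delta^2\Big].
\]
Suppose that $\sqrt{h_0}>4(\omega+\Gamma\delta)$, since otherwise we are done. Then the same holds for every $h_j$, and the bracket is at least $\frac9{16}h_j-\frac1{16}h_j=\frac12h_j$. Consequently
\[
\max_{x\in P}\norm{x-w^*}_G^2\ge h_L\ge\Big(1+\frac m{2f}\Big)^Lh_0\ge(8d^2)^2\norm{v_\emptyset-w^*}_G^2 .
\]

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}
Let $D=T(d+1)$, and let $Z\subseteq[-1,1]^D$ be the current set of solutions of \eqref{eq:lp1}--\eqref{eq:lp3} with $\norm{v_\emptyset-p}_\infty\le\delta$. Suppose the inspection of $z\in Z$ records a cut~\eqref{eq:cut}. Then $z$ violates one of the new constraints~\eqref{eq:lp3} by at least $\zeta\delta$. The coefficient vector of that constraint has norm at most $3\sqrt d$. So every point of the new $Z$ is at distance at least $\eta=\zeta\delta/(3\sqrt d)$ from $z$. Note that $\eta<1$, because (A3) forces $m\le n$.

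The server keeps an auxiliary ellipsoid in $\R^D$, initially $2\sqrt D\,\Ball$. While $Z$ is nonempty, it inspects the projection $z$ of the center $c'$ of this ellipsoid onto $Z$. Suppose $z$ is not accepted and the new $Z$ is nonempty. Every $y$ in the old $Z$ has $\norm{y-c'}\ge\norm{y-z}$, so the new $Z$ is at distance at least $\eta$ from $c'$. Let $z'$ be the projection of $c'$ onto the new $Z$. The half-space $\iprod{c'-z'}{y-c'}\le0$ contains the $\eta$-neighborhood of $Z$, and the server updates the auxiliary ellipsoid with it.

As long as $Z$ is nonempty, this ellipsoid contains a ball of radius $\eta$. There are therefore at most $8D(D+1)\ln(2\sqrt D/\eta)$ updates. Finally, $1/m\le L\le T$, so $\ln(1/\eta)=O(\ln(Td/\delta))$.

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

\paragraph{The true parameter is feasible.} A convex function with a $\mu$-Lipschitz gradient and minimizer $w^*$ satisfies $\iprod{g}{x-w^*}\ge\norm g^2/\mu$, where $g$ is its gradient at $x$. So $w^*$ satisfies every cut~\eqref{eq:cut} recorded for an honest agent. Suppose $w^*\in P$. Set $z_u=(w^*,1)$ if every letter of $u$ is a true statement, and $z_u=0$ otherwise. This satisfies \eqref{eq:lp1}--\eqref{eq:lp3}, whatever cuts the faulty agents have supplied, and it has $v_\emptyset=w^*$.

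\paragraph{Termination.} We show by induction that the main ellipsoid contains $w^*+\delta\Ball$. This is true at the start. If it is true in some iteration, then $w^*\in P$, so $w^*$ is an allowed value of $v_\emptyset$. If $p$ fails, then $\norm{p-p'}>\delta$. As $p'$ is a projection onto a convex set containing $w^*$, we have $\iprod{p-p'}{w^*-p}\le-\norm{p-p'}^2$. The half-space of step S2 thus contains $w^*+\delta\Ball$.

The boundary of this half-space contains $p\in c+\frac1{2d}A\Ball$, so the shallow-cut update applies. Comparing volumes, the main loop has $O(d^2\ln(2d/\delta))$ iterations. Each iteration tests at most $2d$ points, and each inspection requests at most $T$ gradients. By Lemma~\ref{lem:test}, the number of gradients, cuts and projections is $O(T^3d^5\ln^2(Td/\delta))$. Each projection is a convex quadratic program with $T(d+1)$ variables, $O(Tnd)$ initial constraints, and at most $T$ constraints per cut. Since $L=O((1+f/m)\ln2d)$, the complexity bounds follow.

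\paragraph{Accuracy.} Consider the last iteration. Let $b$ be the largest value of $\norm{p-w^*}_G$ over the $2d$ test points. The two test points on axis $j$ differ by $a_j/d$, so $\norm{a_j}_G\le2db$. Since $w^*\in P$,
\[
\max_{x\in P}\norm{x-w^*}_G\le2\sum_{j=1}^d\norm{a_j}_G\le4d^2b .
\]
Each test point $p$ has an accepted solution with $\norm{v_\emptyset-p}_G\le\Gamma\delta$. Lemma~\ref{lem:contract} gives
\[
b\le\Gamma\delta+4(\omega(\delta)+\Gamma\delta)+b/2 ,
\]
so $b\le10(\omega(\delta)+\Gamma\delta)$. The output is the midpoint of two test points, so its error is at most $b$.

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noiseproof}
We use $z^*$, $R$ and $\pi$ from Appendix~\ref{app:one}. For honest $i$, let $\bar\xi_i$ be the projection of $\xi_i$ onto the column space of $X_i$. For $z=(x,\alpha)$ we then have $\psi_i(z)=\xi^{-2}\lVert X_i\pi z-\alpha\bar\xi_i\rVert^2+\alpha^2$. Hence $\psi_i(z^*)\le2$, and
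\[
\psi_i(z)\ge\frac{\norm{X_i\pi z}^2}{2\xi^2}\ge\beta\dist_G(\pi z,\ker X_i)^2,\qquad\text{where }\beta=\frac{\nu^2}{2\xi^2}.
\]

In the update at $z^*$, take $v=z^*$ for honest agents and $v=0$ for faulty ones. This gives $(1+s_0)q_{t+1}(z^*)\le(1+f)q_t(z^*)+2n$, so $\limsup_t q_t(z^*)\le2n/(s_0-f)$.

Suppose that $q_t(z)\ge c_t\norm{\pi z}_G^2$ for all $z$, as is the case for $c_0=1/R$. For reals $a$ and $b$ we have $c_ta^2+\beta b^2\ge\frac{c_t\beta}{c_t+\beta}(a+b)^2$. With the triangle inequality, this shows that the term of an honest agent $i$ is at least $\frac{c_t\beta}{c_t+\beta}\dist_G(\pi z,\ker X_i)^2$. The faulty terms are nonnegative. By~\eqref{eq:good}, the lower bound holds at time $t+1$ with
\[
c_{t+1}=\frac{c_t}{1+s_0}\Big(1+\frac{s\beta}{c_t+\beta}\Big).
\]
The right side is increasing in $c_t$. It exceeds $c_t$ when $0<c_t<c_\infty:=\beta(s-s_0)/s_0$, and it is less than $c_t$ when $c_t>c_\infty$. So $c_t\to c_\infty$. The theorem now follows from $c_t\norm{w^t-w^*}_G^2\le q_t(w^t,1)\le q_t(z^*)$.

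\begin{thebibliography}{99}

\bibitem{GV19} N. Gupta and N. H. Vaidya, ``Byzantine fault tolerant distributed linear regression,'' arXiv:1903.08752, 2019.

\bibitem{GV20} N. Gupta and N. H. Vaidya, ``Resilience in collaborative optimization: Redundant and independent cost functions,'' arXiv:2003.09675, 2020.

\bibitem{LGV} S. Liu, N. Gupta, and N. H. Vaidya, ``Approximate Byzantine fault-tolerance in distributed optimization,'' in \emph{PODC}, 2021.

\bibitem{AGGPR} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, ``Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity,'' in \emph{NeurIPS}, 2023.

\bibitem{GDH} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329, 2026.

\bibitem{BJK} K. Bhatia, P. Jain, and P. Kar, ``Robust regression via hard thresholding,'' in \emph{NIPS}, 2015.

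\bibitem{Ste} S. Steinerberger, ``Quantile-based random Kaczmarz for corrupted linear systems of equations,'' arXiv:2107.05554, 2021.

\bibitem{SR} S. Shvaiko and E. Rebrova, ``Beyond the error horizon: Averaged quantile Kaczmarz methods for corrupted and noisy linear systems,'' arXiv:2611.21926, 2026.

\bibitem{FTD} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Automatic Control}, vol. 59, 2014.

\bibitem{MMST} Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, ``On the computational complexity of the secure state-reconstruction problem,'' arXiv:2101.01827, 2021.

\bibitem{HM} M. Hardt and A. Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{COLT}, 2013.

\bibitem{Zha} T. Zhang, ``Robust subspace recovery by Tyler's M-estimator,'' \emph{Information and Inference}, vol. 5, 2016.

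\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, ``Algorithmic and optimization aspects of Brascamp--Lieb inequalities, via operator scaling,'' \emph{Geom. Funct. Anal.}, vol. 28, 2018.

\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol. 17, 2008.

\bibitem{Pra} E. Prange, ``The use of information sets in decoding cyclic codes,'' \emph{IRE Trans. Information Theory}, vol. 8, 1962.

\bibitem{FB} M. A. Fischler and R. C. Bolles, ``Random sample consensus: A paradigm for model fitting with applications to image analysis and automated cartography,'' \emph{Comm. ACM}, vol. 24, 1981.

\bibitem{CCV} G. C\u{a}linescu, C. Chekuri, and J. Vondr\'ak, ``Disjoint bases in a polymatroid,'' \emph{Random Structures \& Algorithms}, vol. 35, 2009.

\bibitem{AFWZ} N. Alon, U. Feige, A. Wigderson, and D. Zuckerman, ``Derandomized graph products,'' \emph{Computational Complexity}, vol. 5, 1995.

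\bibitem{SA} H. D. Sherali and W. P. Adams, ``A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems,'' \emph{SIAM J. Discrete Math.}, vol. 3, 1990.

\bibitem{LS} L. Lov\'asz and A. Schrijver, ``Cones of matrices and set-functions and 0-1 optimization,'' \emph{SIAM J. Optimization}, vol. 1, 1991.

\bibitem{BRS} B. Barak, P. Raghavendra, and D. Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' in \emph{FOCS}, 2011.

\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol. 43, 2006.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\end{thebibliography}

\end{document}
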